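# On Strongly Connected Digraphs, the Monotone Protocol $\dot x=-Lh(x)$ Has the Mean-Square Convergence Time of the Linear Protocol, up to a Universal Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the protocol $\dot x_i=\sum_j a_{ij}(h(x_j)-h(x_i))$ reaches consensus on a fixed strongly connected digraph. The states are scalar, and $h$ is any continuous function whose least slope is $\alpha>0$. Liu and Chen suggested that such a protocol is faster than the linear protocol with gain $\alpha$. We prove that its worst-case time to halve the root-mean-square disagreement, weighted by the left null vector of the Laplacian, lies between that of the linear protocol and a universal multiple of it. The same holds in weighted $\ell^p$ norms for $1<p<\infty$, with a constant depending only on $p$. The decay estimate extends to additive disturbances and, for Lipschitz $h$, to Markov semigroups with an invariant probability measure. For asymptotic exponential rates the suggestion is false, by a factor proportional to the number of agents. Two examples show that the comparison also fails for unequal gains, and for protocols that apply the nonlinearity to state differences.

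## 1 Introduction

A network of agents reaches *consensus* when all of its states approach a common value. The *protocol* is the local rule that drives them there, and its *convergence time* is the time needed to reduce any initial disagreement by a fixed factor. Olfati-Saber and Murray [2, 3] studied linear protocols on directed graphs and nonlinear protocols on undirected graphs. Liu and Chen [1] proved that

$$\dot x_i=\sum_j a_{ij}\big(h(x_j)-h(x_i)\big)$$

reaches consensus on every strongly connected digraph when $h$ is strictly increasing. In their Remark 3 they suggested, with support from a simulation, that a protocol whose slopes are all at least $\alpha$ is faster than the linear protocol $h(w)=\alpha w$.

Convergence has since been proved for many other nonlinear protocols on digraphs, for example in [4, 5]. Two methods are commonly used to estimate the speed, and neither gives this comparison.

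The Lyapunov method of [1, 3] sees the graph only through its symmetrized Laplacian. A directed network can be much faster than its symmetrization [8]. Its linear convergence time is described by singular values, as shown by Eberle and Lörler [10] following Chatterjee [9].

The second method regards the nonlinear network, or its linearization, as a linear network with varying weights [6, 7]. But bounded changes of the local rates can change the order of the mixing time of a digraph [11]. In Example 1 below, the linear convergence time is $O(n)$, while both methods can certify only order $n^2$.

In this paper we settle the suggestion of [1] in two senses. Let $T$ be the time in which the linear protocol with unit gain halves the weighted root-mean-square disagreement from every initial state. For every continuous $h$ with least slope $\alpha>0$, the corresponding nonlinear time lies between $T/\alpha$ and $CT/\alpha$, where $C$ is universal (Theorem 1). The lower bound is a linearization argument, as in [12]. The upper bound is the main result. It transfers any bound on $T$, however obtained, to all these protocols, and it extends to Markov semigroups when $h$ is Lipschitz (Theorem 3). If speed is measured instead by the asymptotic exponential rate, the suggestion is false (Theorem 2).

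Our approach comes from scalar conservation laws. We use Kruzhkov's entropies [13] and a bilinear identity modelled on Tartar's div-curl argument [14] and on the interaction identity used by Golse and Perthame [15]. The last step is a good-$\lambda$ inequality in the manner of Burkholder and Gundy [18]. Decay theorems for conservation laws, such as [16, 17], need a flux that is not affine. Here $h$ may be arbitrarily rough and arbitrarily close to affine. The new point is an identity, valid on any digraph, in which every term is of first order in the distance from $h$ to its chord. That distance then cancels.

The paper is organized as follows. Section 2 defines the convergence time. Section 3 introduces the protocol and its dissipation, and proves the theorems. Section 4 gives two examples, and Section 5 concludes.

## 2 Consensus problem on graphs

**Definition 1 (Weighted digraph).** A weighted digraph on $n\ge2$ nodes is given by numbers $a_{ij}\ge0$, where $a_{ij}>0$ means that node $i$ listens to node $j$. Its Laplacian is

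$$(Lf)_i=\sum_j a_{ij}(f_i-f_j).$$

All digraphs below are strongly connected. By the Perron–Frobenius theorem, there is a unique positive vector $\xi$ with $\xi^TL=0$ and $\sum_i\xi_i=1$.

Functions and products of vectors are taken componentwise, and numbers are identified with constant vectors. We write $w_\pm=\max(\pm w,0)$ and

$$Ef=\sum_i\xi_if_i,\qquad \xi(A)=E1_A,\qquad \langle f,g\rangle=E(fg),\qquad \|f\|_p=(E|f|^p)^{1/p}.$$

**Definition 2 (Linear convergence time).** Let $P_t=e^{-tL}$. For $1<p<\infty$, put

$$T_p(L)=\min\{t\ge0:\ \|P_tf\|_p\le\tfrac12\|f\|_p\ \text{ whenever }Ef=0\}.$$

This time is finite and positive. We abbreviate $T=T_2(L)$.

**Lemma 1.** The following standard facts hold.

1. $P_t$ is nonnegative, preserves constants and $E$, and is nonexpansive in every $\|\cdot\|_p$, $1\le p\le\infty$.
2. If $Ef=0$, then $\|P_tf\|_2\le2^{-\lfloor t/T\rfloor}\|f\|_2$.
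3. With $B(f,g)=\frac12\sum_{i,j}\xi_ia_{ij}(f_i-f_j)(g_i-g_j)$,

$$\langle f,Lg\rangle+\langle Lf,g\rangle=2B(f,g).\tag{1}$$

**Proof.** $P_t$ is a stochastic matrix with invariant distribution $\xi$, which gives part 1. Part 2 follows by iteration. For part 3, subtract $EL(fg)=0$ from the left side of (1). ∎

## 3 Consensus Analysis

### *A. Nonlinear consensus protocol*

We consider the network

$$\dot x(t)=-Lh(x(t))+\nu(t),\tag{2}$$

where $\nu$ is a locally integrable disturbance. Solutions are absolutely continuous, and uniqueness is not needed. Throughout, $h:\mathbb R\to\mathbb R$ is continuous and

$$\alpha:=\inf_{a<b}\frac{h(b)-h(a)}{b-a}>0.\tag{3}$$

No upper bound on the slope is imposed. Put $x_\xi(t)=Ex(t)$. Then $\dot x_\xi=E\nu$, so $x_\xi$ is constant when $\nu=0$. It is the group decision found in [1].

The *convergence time* $T_p(L,h)$ is the infimum of the times $t$ such that every solution with $\nu=0$ satisfies

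$$\|x(t)-x_\xi\|_p\le\tfrac12\|x(0)-x_\xi\|_p.$$

For the linear protocol $h(w)=\alpha w$, it equals $T_p(L)/\alpha$.

### *B. Level sets and dissipation*

Fix a solution and a horizon $\tau>0$, and put $y=h(x)$. For each level $v\in\mathbb R$, define

$$m_v=1_{\{x>v\}}Ly-L(y-h(v))_+,\qquad g_v=1_{\{x>v\}}\nu-m_v,$$

$$\Delta(v)=\int_0^\tau Em_v\,dt,\qquad F(v)=\frac1\tau\int_0^\tau\xi(x(t)>v)\,dt.$$

Thus $\Delta(v)$ is the dissipation at level $v$, and $F(v)$ is the average weight of the agents above that level.

**Lemma 2.**

1. We have $m_v\ge0$. For almost every $t$,

$$\frac d{dt}(x-v)_++L(y-h(v))_+=g_v.\tag{4}$$

Consequently,

$$\Delta(v)=E(x(0)-v)_+-E(x(\tau)-v)_++\int_0^\tau E\big(\nu1_{\{x>v\}}\big)dt.\tag{5}$$

2. If $a<b$ and $k$ is $y$ truncated to $[h(a),h(b)]$, then

$$\int_0^\tau B(k,k)\,dt\le(h(b)-h(a))\sup_{[a,b]}\Delta.$$

3. For $1\le p<\infty$ and $s\le t$,

$$\|(x(t)-v)_+\|_p\le\|(x(s)-v)_+\|_p+\int_s^t\|\nu\|_p.\tag{6}$$

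**Proof.** Put $c=h(v)$. Then

$$(m_v)_i=\begin{cases}\sum_ja_{ij}(c-y_j)_+,&y_i>c,\\[2pt] \sum_ja_{ij}(y_j-c)_+,&y_i\le c.\end{cases}$$

Hence $m_v\ge0$. The chain rule gives (4). Applying $E$ and integrating gives (5).

If $c$ lies strictly between $k_i$ and $k_j$, the coefficient of $a_{ij}$ above is at least $|k_j-c|$. Its integral over $c\in[h(a),h(b)]$ is therefore at least $\frac12(k_i-k_j)^2$. Summing with weights $\xi_ia_{ij}$ and integrating in time proves part 2.

For part 3, translate the given level to $0$. By (4), $\frac d{dt}E(x-v)_+\le E(\nu1_{\{x>v\}})$ for every $v$, which settles $p=1$. For $p>1$, integrate this inequality against $p(p-1)v^{p-2}\,dv$ on $(0,\infty)$. This gives

$$\frac d{dt}Ex_+^p\le pE(\nu x_+^{p-1})\le p\|\nu\|_p\|x_+\|_p^{p-1},$$

and (6) follows. ∎

The vector $-x$ solves (2) with protocol $-h(-\,\cdot)$ and disturbance $-\nu$. So every statement about upper levels has a counterpart for lower levels. In particular, solutions exist for all $t\ge0$. When $\nu=0$, they stay between the smallest and largest initial values.

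### *C. Main results*

**Theorem 1.** For each $1<p<\infty$ there are constants $C,c>0$, depending only on $p$, such that the following hold for every strongly connected digraph and every continuous $h$ satisfying (3).

1. Every solution of (2) satisfies

$$\|x(t)-x_\xi(t)\|_p\le Ce^{-c\alpha t/T}\|x(0)-x_\xi(0)\|_p+C\int_0^te^{-c\alpha(t-s)/T}\|\nu(s)\|_p\,ds.\tag{7}$$

2. The convergence time satisfies

$$\frac{T_p(L)}\alpha\ \le\ T_p(L,h)\ \le\ C\,\frac{T_p(L)}\alpha.\tag{8}$$

We prepare the proof with two propositions. The first considers two levels $a<b$. It says that, if few agents lie between them and little is dissipated there, then a linear protocol predicts which agents lie above $b$.

**Proposition 1.** Let $a<b$, and put

$$\sigma=\frac{h(b)-h(a)}{b-a},\qquad u=\frac{(x-a)_+-(x-b)_+}{b-a},\qquad \mu=F(a)-F(b),$$

$$\delta=\frac1{b-a}\Big(2\sup_{[a,b]}\Delta+\int_0^\tau E\big(|\nu|1_{\{a<x\le b\}}\big)dt\Big).$$

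Then

$$\frac1\tau\int_0^\tau\big\langle1-P_{\sigma t}u(0),\,1_{\{x(t)>b\}}\big\rangle\,dt\le4(\mu+\delta).\tag{9}$$

Moreover, $|Eu(t)-Eu(0)|\le\delta$ for $0\le t\le\tau$.

**Proof.** Make affine changes of $x$ and $y$, replace $L$ by $\sigma L$, and divide $\nu$ by $b-a$. This leaves $u$, $\mu$ and $\delta$ unchanged. So we may assume

$$a=h(a)=0,\qquad b=h(b)=1,\qquad \sigma=1.$$

By the definition of $\delta$,

$$\int_0^\tau\|g_v-g_{v'}\|_1\,dt\le\delta\qquad(v,v'\in[0,1]).\tag{10}$$

Let $k=h(u)=y_+-(y-1)_+$. By (4),

$$\dot u+Lk=g_0-g_1.\tag{11}$$

Applying $E$ and using (10) proves the last assertion.

*Step 1: a potential for the nonlinear error.* Put

$$R(s)=h(s)-s,\qquad \beta=\max_{[0,1]}|R|,\qquad r=R(u)=k-u.$$

Since $R(0)=R(1)=0$, we have $|r|\le\beta1_{\{0<x\le1\}}$. Let $U$ solve

$$\dot U+LU=r,\qquad U(0)=0.$$

For $t\le\tau$,

$$\|U(t)\|_\infty\le\beta\tau,\qquad \|U(t)\|_1\le\beta\tau\mu,\qquad \int_0^\tau B(U,U)\,dt\le\beta^2\tau^2\mu.\tag{12}$$

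The first two bounds follow from $U(t)=\int_0^tP_{t-s}r(s)\,ds$. The third follows from the first and the identity $\frac12\frac d{dt}\|U\|_2^2+B(U,U)=\langle U,r\rangle$.

By (11), the vector $z=u+LU$ satisfies $\dot z+Lz=g_0-g_1$ and $z(0)=u(0)$. Writing $\ell(t)=P_tu(0)$, we obtain

$$\|LU(t)-(\ell(t)-u(t))\|_1\le\delta.\tag{13}$$

If $\beta=0$, then $U=0$ and (13) gives (9). From now on assume $\beta>0$.

*Step 2: a second balance law.* Choose $v\in(0,1)$ with $|R(v)|=\beta$. Define

$$w=(x-v)_+-(1-v)x_+-v(x-1)_+,$$

$$q=(y-h(v))_+-(1-v)y_+-v(y-1)_+=(k-h(v))_+-(1-v)k.$$

Then $|w|\le\frac14$. By (4) and (10),

$$\dot w+Lq=g:=(1-v)(g_v-g_0)+v(g_v-g_1),\qquad \int_0^\tau\|g\|_1\,dt\le\delta.$$

Since $q$ is a $1$-Lipschitz function of $k$, Lemma 2 gives

$$\int_0^\tau B(q,q)\,dt\le\delta/2.$$

The difference $\rho=q-w$ is

$$\rho=\begin{cases}0,&x\le0,\\ -(1-v)R(x),&0<x\le v,\\ vR(x)-R(v),&v<x\le1,\\ -R(v),&x>1.\end{cases}\tag{14}$$

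Thus $|\rho|\le2\beta$ everywhere, and on $\{x>1\}$ it is a constant of modulus exactly $\beta$.

*Step 3: the bilinear identity.* Using (1),

$$\begin{aligned}\frac d{dt}\langle U,w\rangle&=\langle r-LU,w\rangle+\langle U,g-Lq\rangle\\&=\langle LU,\rho\rangle+\langle r,w\rangle+\langle U,g\rangle-2B(U,q).\end{aligned}$$

Integrate over $[0,\tau]$. The boundary term and the integral of $\langle r,w\rangle$ are each at most $\beta\tau\mu/4$ in modulus. For the remaining terms, use (12), Step 2 and the Cauchy–Schwarz inequality for $B$. This gives

$$\Big|\int_0^\tau\langle LU,\rho\rangle\,dt\Big|\le\beta\tau\Big(\frac\mu2+\delta+2\sqrt{\mu\delta/2}\Big)\le\frac32\beta\tau(\mu+\delta).$$

By (13), replacing $LU$ with $\ell-u$ changes the integral by at most $2\beta\tau\delta$. Since $|\ell-u|\le1$, the set $\{0<x\le1\}$ then contributes at most $2\beta\tau\mu$. By (14), what remains is $R(v)\int_0^\tau\langle1-\ell,1_{\{x>1\}}\rangle\,dt$. Therefore

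$$\beta\int_0^\tau\langle1-\ell,1_{\{x>1\}}\rangle\,dt\le\frac72\beta\tau(\mu+\delta).$$

Dividing by $\beta\tau$ proves (9). ∎

The linear prediction becomes nearly constant after a few multiples of $T/\alpha$. The next proposition turns this into decay.

**Proposition 2.** Let $1<p<\infty$, $\tau=24T/\alpha$ and $D=\int_0^\tau\|\nu\|_p\,dt$. There is $\eta\in(0,\frac12)$, depending only on $p$, such that $F(v_0)\le\frac12$ implies

$$\|(x(\tau)-v_0)_+\|_p\le(1-\eta)\|(x(0)-v_0)_+\|_p+2D.\tag{15}$$

**Proof.** Translate $v_0$ to $0$.

*Step 1: an inequality between two levels.* Take $0<a<b$, and use the notation of Proposition 1. Put $e_0=Eu(0)$ and $\chi=1_{\{x>b\}}$. The last assertion of that proposition gives

$$e_0\le F(a)+\delta=F(b)+\mu+\delta.\tag{16}$$

Since $\|u(0)-e_0\|_2^2\le e_0$, Lemma 1 gives

$$\langle P_{\sigma t}u(0),\chi\rangle\le e_0E\chi+2^{-\lfloor\sigma t/T\rfloor}\sqrt{e_0E\chi}.$$

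Because $\sigma\ge\alpha$, the average of $4^{-\lfloor\sigma t/T\rfloor}$ over $[0,\tau]$ is at most $4T/(3\alpha\tau)<1/16$. Averaging in time and using (9), we get

$$F(b)\le e_0F(b)+\tfrac14\sqrt{e_0F(b)}+4(\mu+\delta).$$

By (16) and $F(b)\le F(a)\le\frac12$, the first term on the right is at most $\frac12(F(b)+\delta)$. The second is at most $\frac14(F(b)+\mu+\delta)$. Hence $F(b)\le20(\mu+\delta)$. Since $\mu=F(a)-F(b)$, this yields

$$F(b)\le\tfrac{20}{21}F(a)+\delta.\tag{17}$$

*Step 2: integration over the levels.* Choose $\theta\in(1,2)$ with $\theta^{-p}=41/42$, and take $b=\theta a$. Put

$$Z(a)=\int_0^\tau E\big(|\nu|1_{\{x>a\}}\big)dt.$$

For $a\le v\le v'$, formula (5) gives

$$\Delta(v)\le\Delta(v')+(v'-v)\,\xi(x(0)>a)+Z(a).$$

Let $0<\varepsilon\le1$ and $v\in[a,\theta a]$. Average over $v'\in[v,v+\varepsilon a]\subset[a,3a]$. Since $\Delta\ge0$, we obtain

$$(\theta-1)a\,\delta\le\frac2{\varepsilon a}\int_a^{3a}\Delta(v)\,dv+2\varepsilon a\,\xi(x(0)>a)+3Z(a).\tag{18}$$

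Write

$$N_0=\|x_+(0)\|_p,\qquad N_1=\|x_+(\tau)\|_p,\qquad M=N_0+D.$$

By (6), $N_1-D\le\|x_+(t)\|_p\le M$ on $[0,\tau]$. We may assume $M>0$. Formula (5) and Hölder's inequality give

$$p(p-1)\int_0^\infty v^{p-2}\Delta(v)\,dv\le M^p-N_1^p+pDM^{p-1},$$

$$(p-1)\int_0^\infty a^{p-2}Z(a)\,da\le DM^{p-1}.$$

Now let

$$J=\int_0^\infty pa^{p-1}F(a)\,da=\frac1\tau\int_0^\tau\|x_+(t)\|_p^p\,dt.$$

Multiply (17) by $pa^{p-1}$ and integrate over $a>0$. The two terms containing $F$ leave $(\frac{41}{42}-\frac{20}{21})J=J/42$ on the left. By (18) and Fubini's theorem,

$$J\le K\Big(\varepsilon^{-1}\big(M^p-N_1^p+pDM^{p-1}\big)+\varepsilon M^p+DM^{p-1}\Big),\tag{19}$$

where $K$ depends only on $p$.

*Step 3: conclusion.* Suppose that $N_1\ge(1-\eta)M$ and $D\le\eta M$. Then $J\ge(1-2\eta)^pM^p$ and $M^p-N_1^p\le p\eta M^p$. With $\varepsilon=\sqrt\eta$, inequality (19) gives

$$(1-2\eta)^p\le(2p+2)K\sqrt\eta.$$

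Fix $\eta$ so small that this is false. Then either $N_1<(1-\eta)M$, or $D>\eta M$. Since $N_1\le M$, both cases give $N_1\le(1-\eta)M+D$, which implies (15). ∎

**Proof of Theorem 1.** *Part 1.* Put

$$Q(t)=\|(x(t)-x_\xi(t))_+\|_p+\|(x(t)-x_\xi(t))_-\|_p,$$

so that $\|x-x_\xi\|_p\le Q\le2\|x-x_\xi\|_p$. Take $\tau,D,\eta$ from Proposition 2. Translate $x_\xi(0)$ to $0$, and write $A_\pm(t)=\|x_\pm(t)\|_p$.

At least one of the sets $\{x>0\}$ and $\{x<0\}$ has average weight at most $\frac12$ on $[0,\tau]$. By reflection, assume it is the first. Then

$$A_+(\tau)\le(1-\eta)A_+(0)+2D.\tag{20}$$

Since $Ex_-(0)=Ex_+(0)\le A_+(0)$, inequality (6) gives $Ex_-(t)\le A_+(0)+D$ on $[0,\tau]$. By Markov's inequality, Proposition 2 applies to $-x$ at the level $2(A_+(0)+D)$. Therefore

$$A_-(\tau)\le(1-\eta)A_-(0)+2A_+(0)+4D.$$

We also have $A_-(\tau)\le A_-(0)+D$. Combine these two bounds with weights $\eta/4$ and $1-\eta/4$, and add (20). Recentering at $x_\xi(\tau)$ costs at most $2D$. The result is

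$$Q(\tau)\le(1-\eta^2/4)\,Q(0)+8D.$$

The same estimate holds on every interval $[j\tau,(j+1)\tau]$. Within such an interval, (6) gives $Q(t)\le Q(j\tau)+4\int_{j\tau}^t\|\nu\|_p$. Since $\tau=24T/\alpha$, iteration proves (7).

*Part 2, upper bound.* By (7), $T_p(L,h)$ is at most a constant times $T/\alpha$. It remains to compare $T$ with $T_p(L)$ when $p\ne2$.

The operator $f\mapsto P_tf-Ef$ has norm at most $2$ on $\ell^1$ and on $\ell^\infty$. On $\ell^p$ its norm is at most $2\cdot2^{-\lfloor t/T_p(L)\rfloor}$. Passing to complex scalars at most doubles these bounds. The exponent $2$ lies between $p$ and one of $1,\infty$. The Riesz–Thorin theorem therefore gives $T\le C'T_p(L)$, with $C'$ depending only on $p$.

*Part 2, lower bound.* An increasing function is differentiable almost everywhere and satisfies $h(b)-h(a)\ge\int_a^bh'$. So for each $\alpha'>\alpha$ there is a point $v$ with $\alpha\le h'(v)<\alpha'$.

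Take $\nu=0$ and $x(0)=v+\varepsilon f$, where $Ef=0$. The vector $z=(x-v)/\varepsilon$ is bounded by $\|f\|_\infty$. It satisfies $\dot z=-h'(v)Lz+o(1)$, uniformly as $\varepsilon\to0$. Hence $z(t)\to P_{h'(v)t}f$. If all solutions halve their disagreement at time $t$, it follows that $h'(v)t\ge T_p(L)$. Letting $\alpha'\downarrow\alpha$ completes the proof. ∎

**Remark 1.** For $\nu=0$ and $0<\varepsilon<1$, estimate (7) with $p=2$ shows that $\max_i|x_i-x_\xi|$ falls by a factor $\varepsilon$ within time

$$O\Big(\frac T\alpha\log\frac{2}{\varepsilon\min_i\xi_i}\Big).$$

We do not prove (8) for $p=1$ or $p=\infty$. Note also that (8) compares worst cases. It does not order two trajectories with the same initial state.

The next theorem shows that $1/T$ in (7) cannot be replaced by the asymptotic rate of the linear protocol.

**Theorem 2.** Let $\varepsilon>0$, $n\ge3$ and $h(w)=w+\varepsilon w_+$, so that $\alpha=1$. There is a strongly connected digraph on $n$ nodes with the following properties. All nonzero eigenvalues of $L$ equal $1$. Yet (2), with $\nu=0$, has a nonzero solution with $x_\xi=0$ and

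$$x(t)=e^{-\lambda t}x(0),\qquad \lambda=\frac{(1+\varepsilon)^2}{1+n\varepsilon}.$$

**Proof.** We use the reversed winning streak chain [19]. Put

$$N=n-1,\qquad \gamma=\frac{1+\varepsilon}{1+n\varepsilon},\qquad \vartheta=1-\gamma.$$

Then $\lambda=(1+\varepsilon)\gamma$ and $\varepsilon N\gamma=(1+\varepsilon)\vartheta$. On the nodes $0,\dots,N$, let $\xi_j=\gamma\vartheta^j$ for $j<N$, and $\xi_N=\vartheta^N$. Let $L=I-W$, where the stochastic matrix $W$ has the nonzero entries

$$W_{0j}=\xi_j,\qquad W_{j,j-1}=1\quad(0<j<N),\qquad W_{N,N-1}=\gamma,\qquad W_{NN}=\vartheta.$$

This digraph is strongly connected.

The matrix $W^*_{ij}=\xi_jW_{ji}/\xi_i$ sends $i$ to $0$ with probability $\gamma$, and to $\min(i+1,N)$ otherwise. It is stochastic, so $\xi^TL=0$. After $N$ steps its state does not depend on the starting point. Hence $W^N$ has rank one, and all nonzero eigenvalues of $L$ equal $1$.

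Take

$$x_j=\vartheta^{-j}\quad(j<N),\qquad x_N=-\frac{1+\varepsilon}\varepsilon\,\vartheta^{1-N}.$$

Then $\xi_Nx_N=-N\gamma$, so $Ex=0$ and $Eh(x)=\varepsilon N\gamma$. The components of $-Lh(x)$ are

$$\begin{aligned}j=0:&\quad \varepsilon N\gamma-(1+\varepsilon)=-\lambda x_0,\\ 0<j<N:&\quad(1+\varepsilon)(\vartheta-1)x_j=-\lambda x_j,\\ j=N:&\quad\gamma\big((1+\varepsilon)\vartheta^{1-N}-x_N\big)=-\lambda x_N.\end{aligned}$$

Since $h$ is positively homogeneous, $e^{-\lambda t}x$ is a solution. ∎

**Remark 2.** On this graph, $W^j$ annihilates mean-zero vectors for $j\ge N$. So the $\ell^2$ norm of $P_t$ on such vectors is at most the probability that a Poisson variable of mean $t$ is less than $N$. Chebyshev's inequality gives $T\le3N$. For $\varepsilon=1$ we get $\lambda\le12/T$. Thus the exponent in (7) has the best possible order, even as $t\to\infty$.

The constants in Theorem 1 do not depend on the network. This allows a passage to a continuum of agents.

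**Theorem 3.** Let $(\Omega,\xi)$ be a probability space. Let $P_t=e^{-tL}$ be a strongly continuous semigroup on $L^1(\xi)$, given by Markov kernels that preserve $\xi$. Suppose that, for some $T>0$, we have $\|P_Tf\|_2\le\frac12\|f\|_2$ for all $f\in L^2(\xi)$ with $Ef=0$. Let $h$ be Lipschitz and satisfy (3).

Then the equation $\dot x=-Lh(x)$ defines a contraction semigroup of mild solutions on $L^1(\xi)$. For $1<p<\infty$ and $x(0)\in L^p(\xi)$,

$$\|x(t)-x_\xi\|_p\le Ce^{-c\alpha t/T}\|x(0)-x_\xi\|_p,$$

where $C,c>0$ depend only on $p$.

**Proof.** We use two classical results. A densely defined $m$-accretive operator on a Banach space generates a contraction semigroup [20]. If the resolvents of a family of such operators converge pointwise to those of another such operator, then the semigroups converge pointwise [21].

Rescale so that $\alpha=1$, and put $L_\varepsilon=(I-P_\varepsilon)/\varepsilon$. The operator $e^{-tL_\varepsilon}$ is the average of $P_{\varepsilon j}$ over a Poisson variable $j$ of mean $t/\varepsilon$. At $t=3T$, its $L^2$ norm on mean-zero functions is at most $\frac14+o(1)$. Hence $T_2(L_\varepsilon)\le3T$ for small $\varepsilon$.

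For bounded initial data, $\dot x=-L_\varepsilon h(x)$ has a global $C^1$ solution in the space of bounded measurable functions. The proof of (7) never used the finiteness of the node set. It applies to this solution with $a_{ij}$ replaced by the kernel $\varepsilon^{-1}P_\varepsilon(\omega,d\omega')$, and with sums replaced by integrals. So the estimate holds for $L_\varepsilon$, uniformly in small $\varepsilon$.

For $s>0$, the resolvent equation $x+sLh(x)=f$ is equivalent to

$$y=(I+sL)^{-1}\big(f+y-h^{-1}(y)\big),\qquad y=h(x).$$

The right side is a strict contraction of $L^1$, because $y-h^{-1}(y)$ has Lipschitz constant at most $1-1/\mathrm{Lip}(h)$. The same holds for $L_\varepsilon$. Since $L_\varepsilon\to L$ on the domain of $L$, the linear resolvents converge strongly. Therefore the nonlinear resolvents exist and converge pointwise.

Each $L_\varepsilon h$ is accretive in $L^1$, because $h$ is strictly increasing and $E(\operatorname{sign}(f)L_\varepsilon f)\ge0$. Its resolvents are thus nonexpansive, and so are their limits. Hence $Lh$ is $m$-accretive. Its domain is dense, since $h$ is bi-Lipschitz.

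The two cited results and Fatou's lemma now give the estimate for bounded data. Truncation and the $L^1$ contraction property extend it to $L^p$. ∎

**Remark 3.** Let $b$ be a smooth, time-independent, divergence-free field on a torus, and let $\kappa>0$. Theorem 3 applies to

$$\partial_tu+b\cdot\nabla h(u)=\kappa\nabla^2h(u).$$

So upper bounds on the dissipation time of the linear equation, such as those for the relaxation-enhancing flows of [22], carry over to all Lipschitz $h$ satisfying (3). Relaxation enhancement with nonlinear diffusion was studied in [23], where the transport term is linear.

## 4 Examples

**Example 1 (Two one-way rings).** Take the nodes $(j,s)$ with $j\in\mathbb Z_N$, $s\in\{1,2\}$ and $N\ge3$. Node $(j,s)$ listens to $(j+1,s)$ with weight $s$, and to $(j,3-s)$ with weight $1/N$. The vector $\xi$ is uniform.

On the Fourier mode $e^{\mathrm i\varphi j}$, with $\varphi=2\pi k/N$, the Laplacian acts as

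$$\operatorname{diag}(\zeta_1,\zeta_2)+(I-S)/N,$$

where $S$ exchanges the two rings and $\zeta_s=s(1-e^{\mathrm i\varphi})$. Expand $P_N=e^{-1}\sum_{l\ge0}\Theta_l$ in powers of $S$ by Duhamel's formula. Since $\operatorname{Re}\zeta_s\ge0$, we have $\|\Theta_l\|\le1/l!$. Moreover,

$$\Theta_1=\frac SN\int_0^Ne^{-\zeta_1t-\zeta_2(N-t)}\,dt.$$

On this mode it follows that

$$\|P_N\|\le1-\frac1e\Big(1-\frac2{N|\zeta_1-\zeta_2|}\Big).\tag{21}$$

For $k\ne0$ we have $|\zeta_1-\zeta_2|\ge4/N$. For $k=0$, the mean-zero vector is multiplied by $e^{-2}$. Since $(1-\frac1{2e})^4<\frac12$, we obtain $T\le4N$. By Theorem 1, every protocol satisfying (3) has $T_2(L,h)=O(N/\alpha)$.

The vector $f=\cos(2\pi j/N)$ has $B(f,f)\le3\pi^2N^{-2}\|f\|_2^2$. A bound through the symmetrized Laplacian therefore gives only order $N^2/\alpha$.

Now use the linear protocol, but double the gain of every agent on ring 1. With $\varphi=2\pi/N$, the real part of $\exp(\mathrm i\varphi j-2(1-e^{\mathrm i\varphi})t)$, placed on both rings, is a solution. Its decay rate is at most $4\pi^2/N^2$. So unequal gains in $[1,2]$ slow the network by a factor of order $N$, as in the phenomenon of [11]. For smooth $h$ we have $\dot y=-\operatorname{diag}(h'(x_i))Ly$. Hence no argument that treats the slopes as arbitrary bounded gains can prove Theorem 1.

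**Example 2 (Nonlinearity applied to differences).** Consider the protocol of [2],

$$\dot x_i=\sum_ja_{ij}\,\phi(x_j-x_i),\qquad \phi(w)=w+\max(-1,\min(w,1)).\tag{22}$$

The slopes of $\phi$ are $1$ and $2$. Modify Example 1 by taking $N=K^2$, with an integer $K\ge2$, and keep the links between the rings. Node $(j,1)$ listens to $(j+1,1)$ with weight $3$. Node $(j,2)$ listens to $(j+1,2)$ with weight $1$, and to $(j+K,2)$ with weight $4/K$. Then

$$\zeta_2-\zeta_1=\frac4K(1-e^{\mathrm iK\varphi})-2(1-e^{\mathrm i\varphi}).$$

For $0<|k|\le K/2$, its modulus is at least $(16-4\pi)|k|/N\ge3/N$, so (21) is at most $1-\frac1{3e}$. For $K/2<|k|\le N/2$, we have $\operatorname{Re}\zeta_s\ge1-\cos\varphi\ge2/N$, so $\|P_N\|\le e^{-2}$. The mode $k=0$ is unchanged. Therefore $T\le6N$.

Let $f(\theta)=\frac N{2\pi}\sin(2\pi\theta/N)$, and put $\hat x_{(j,s)}(t)=f(j+6t)$. Across the edges of length one, the differences of $\hat x$ lie in $[-1,1]$, where $\phi(w)=2w$. Across the long edges, $|\phi(w)-w|\le1$. Since $|f''|\le2\pi/N$, the right side of (22) at $\hat x$ equals

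$$6f'(j+6t)+O(K/N+1/K)$$

on both rings. So $\hat x$ solves (22) up to a residual $O(N^{-1/2})$.

Let $x$ be the solution with $x(0)=\hat x(0)$. At a node $i$ where $x-\hat x$ is largest, $x_l-x_i\le\hat x_l-\hat x_i$ for every $l$. Since $\phi$ is increasing, this maximum grows no faster than the residual. The minimum is handled in the same way. Hence $\|x(t)-\hat x(t)\|_\infty=O(tN^{-1/2})$.

The root-mean-square disagreement of $\hat x$ is constant and of order $N$. Protocol (22) therefore needs time at least of order $N^{3/2}$ to halve it. The comparison in Theorem 1 thus depends on applying the nonlinearity to the states, as in [1].

## 5 Conclusions

We have determined the worst-case mean-square convergence time of the protocol of [1], up to a universal constant, on every fixed strongly connected digraph and for every continuous $h$ with positive least slope. It is the linear convergence time divided by that slope. The corresponding statement fails for asymptotic rates, for unequal gains, and for protocols acting on differences.

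The constant produced by the proof is large, and we have not tried to optimize it. Whether the comparison holds in the $\ell^1$ and maximum norms with a universal constant is not settled here.
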